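# A cube-root stability barrier for resolving the Gibbs phenomenon with inexact edges

Claude

*Autonomous unpublished manuscript*

## Abstract

A piecewise analytic function with exactly known jumps can be recovered stably from its Fourier coefficients of order at most $m$, with error $e^{-c\sqrt m}$. We consider instead a bounded function that is known to be analytic only outside finitely many separated arcs of length $2\epsilon$. Small $\epsilon$ models edge detection errors, and fixed $\epsilon$ gives the subinterval problem of Gottlieb and Shu. We prove that the smallest $L^2$ error outside the arcs that a stable method, linear or not, can guarantee is $e^{-L}$, where
$$L\asymp\min\Big\{m^{1/2},\ \big(m\log(e+\epsilon^{-1}m^{-2/3})\big)^{1/3}\Big\}.$$
Thus, if the edges are known only to algebraic accuracy, the stable rate is cube-root exponential up to a logarithm.

In an explicit range of parameters we also determine the least condition number compatible with error $e^{-L}$, with the sharp constant in the exponent. For fixed $\epsilon$ and $m^{1/3}\ll L\ll m$ this constant is attained by spectral reprojection, with a weight built from discrete prolate spheroidal wave functions. Finally, we prove that reprojection with suitably scaled Freud weights converges on a subinterval for every analytic function, and that no linear method does so at a geometric rate.

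## 1 Introduction

Two of the main remedies for the Gibbs phenomenon replace the Fourier sum by a piecewise polynomial. Spectral reprojection [9, 10, 11] expands the Fourier sum in polynomials orthogonal for a weight that is very small near the jumps. Generalized sampling [1, 2, 13] fits a piecewise polynomial to the Fourier coefficients. The second method is stable and converges like $e^{-c\sqrt m}$, and Adcock, Hansen and Shadrin [3] proved that no stable method has a better order of convergence.

This appears to decide the comparison, but the two methods use different information. Generalized sampling needs the exact position of every jump, and analyticity of every piece. Reprojection needs only one interval of analyticity, and the function may be arbitrary elsewhere [9]. In practice the jumps are only known approximately. Adcock and Hansen [2, §6] therefore asked how the available methods compare in the presence of both noise and edge detection errors, and it is noted in [3] that a stability analysis of reprojection was lacking. We pose the question for all methods at once.

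**Problem 1.1.** *Suppose that the edges of a piecewise analytic function are known to within $\epsilon$. How ill-conditioned must a method be if it recovers the function, outside the zones of uncertainty, with error $e^{-L}$ from the Fourier coefficients of order at most $m$? Which methods are optimal?*

### 1.1 Accuracy, stability and inexact edges

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. We write $\|\cdot\|$ and $\|\cdot\|_S$ for the norms of $L^2(\mathbb T)$ and $L^2(S)$. Let $\mathrm S_m$ be the space of trigonometric polynomials of degree at most $m$, and $\mathcal P_m$ the orthogonal projection onto it.

Fix $\rho>1$ and $\ell_0>0$. Take $\epsilon>0$ and nominal edges $0=x_1<\dots<x_l<x_{l+1}=2\pi$, and set
$$B_i=[x_i-\epsilon,x_i+\epsilon],\qquad I_i=[x_i+\epsilon,x_{i+1}-\epsilon],\qquad B=\bigcup_{i=1}^l B_i,\qquad I=\bigcup_{i=1}^l I_i .$$
Let $2\ell$ be the length of the shortest $I_i$. We assume throughout that $\ell\ge\ell_0$.

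Let $E_i$ be the interior of the Bernstein ellipse of parameter $\rho$ with foci at the endpoints of $I_i$. The class $\mathcal F$ consists of all measurable $f$ with $|f|\le1$ such that each $f|_{I_i}$ extends analytically to $E_i$ with modulus at most one.

A *method* is any map $\phi:\mathrm S_m\to L^2(I)$. Its *error* is $\sup_{f\in\mathcal F}\|f-\phi(\mathcal P_mf)\|_I$, and its *condition number* is its Lipschitz constant. Let $\kappa(m,L)$ be the infimum of the condition numbers of methods with error at most $e^{-L}$. We also consider the least amplification of noise of size $e^{-L}$,
$$\mathcal A(m,L)=e^{L}\inf_\phi\ \sup\big\{\|f-\phi(g)\|_I:\ f\in\mathcal F,\ g\in \mathrm S_m,\ \|g-\mathcal P_mf\|\le e^{-L}\big\}.$$
Here $\phi$ need not be continuous, and may depend on the noise level.

### 1.2 Spectral reprojection

Let $\mathrm T_n$ be the space of functions that are polynomials of degree at most $n$ on each $I_i$ and vanish outside $I$. Given a weight $w\ge0$, write $\|q\|_w^2=\int_I w|q|^2$, and let $\mathcal Q_n^w$ be the corresponding orthogonal projection onto $\mathrm T_n$. *Spectral reprojection* is the method $\phi=\mathcal Q_n^w$. The original choice of $w$ is a Gegenbauer weight whose parameter grows with $m$. Boyd [5] showed that it can cause a Runge phenomenon, and Gelb and Tanner [8] proposed Freud weights as a robust alternative.

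### 1.3 Key results

The answer to Problem 1.1 is governed by one length. For $0<r\le\ell_0/2$ put $a=\epsilon+r$ and
$$\Phi(r)=\int_\epsilon^{a}\omega(t)\,dt,\qquad \omega(t)=\sqrt{\frac{\cos t-\cos a}{\cos\epsilon-\cos t}}. \tag{1.1}$$
We shall see that, at accuracy $e^{-L}$, the data carry almost no direct information about a layer of width $r$ on either side of each $B_i$, where $m\Phi(r)=L$. Polynomials of degree about $L/\log\rho$ must be extrapolated across this layer. The logarithmic cost of doing so is
$$\Gamma=\frac{L}{\log\rho}\sqrt{\frac{2r}{\ell}}. \tag{1.2}$$

**Theorem 1.2.** *For every $\delta>0$ there is $K=K(\delta,\rho,\ell_0)$ with the following property. Suppose that $m\Phi(r)=L$ and*
$$L\ge K\log m,\qquad K\max\Big\{\frac1m,\frac{L^2}{m^2}\Big\}\le r\le\frac1K . \tag{1.3}$$
*Then both $\kappa(m,L)$ and $\mathcal A(m,L)$ lie between*
$$K^{-1}e^{(1-\delta)\Gamma}\qquad\text{and}\qquad Ke^{(1+\delta)\Gamma}.$$
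*The upper bounds are achieved by a linear method. If $\epsilon\ge KL/m$, they are achieved by spectral reprojection.*

For fixed $\epsilon$ we have $\Phi(r)\sim\pi r/2$ as $r\to0$ (Lemma 2.1). This gives the following corollary, in which the case $l=1$ is the subinterval problem.

**Corollary 1.3.** *Let $\epsilon$ and the edges be fixed. If $L/m^{1/3}\to\infty$ and $L/m\to0$, then*
$$\log\kappa(m,L)\sim\log \mathcal A(m,L)\sim\frac{2}{\sqrt{\pi\ell}\,\log\rho}\,\frac{L^{3/2}}{m^{1/2}},$$
*and spectral reprojection with a suitable weight attains this asymptotic value.*

The next theorem gives the best accuracy of a stable method, for every $\epsilon$.

**Theorem 1.4.** *Let $\kappa_0$ be a sufficiently large constant, and let $L^*=\sup\{L:\kappa(m,L)\le\kappa_0\}$. For all large $m$,*
$$L^*\asymp\min\Big\{m^{1/2},\ \big(m\log(e+\epsilon^{-1}m^{-2/3})\big)^{1/3}\Big\}.$$
*The implied constants and the threshold for $m$ depend only on $\kappa_0$, $\rho$ and $\ell_0$.*

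Thus $L^*\asymp m^{1/3}$ if $\epsilon\ge m^{-2/3}$, and $L^*\asymp(m\log m)^{1/3}$ if $\epsilon=m^{-s}$ for a fixed $s>2/3$. Stable root-exponential convergence on $\mathcal F$ is possible only if $\epsilon$ is itself root-exponentially small.

The class $\mathcal F$ allows arbitrary bounded behaviour on $B$. For linear methods, merely displacing the jumps is just as harmful. Suppose that $[x_i-\epsilon,x_{i+1}+\epsilon]\subset E_i$ for every $i$. Let $\mathcal F'\subset\mathcal F$ consist of the functions equal to $F_i$ on $(\theta_i,\theta_{i+1})$. Here $\theta_i\in B_i$, $\theta_{l+1}=\theta_1+2\pi$, and $F_i$ is analytic and bounded by one in $E_i$.

**Theorem 1.5.** *Under this assumption, the conclusions about $\kappa(m,L)$ in Theorems 1.2 and 1.4 remain true if only linear methods are admitted and their error is measured on $\mathcal F'$.*

Our last result concerns convergence when the region of analyticity is not known in advance.

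**Theorem 1.6.** *Let $l=1$, let $\epsilon$ be fixed, and let $m\to\infty$.*

(i) *Suppose that $\phi_m$ are linear methods and that $\limsup\|f-\phi_m(\mathcal P_mf)\|_I^{1/m}<1$ for every $f\in\mathcal F$. Then $\|\phi_m(\mathcal P_mf)\|_I$ is unbounded for some $f$ that is analytic on all of $\mathbb T$.*

(ii) *If $n\to\infty$ and $n=o(m)$, there are weights $w=w_m$, independent of $\rho$, such that $\limsup\|f-\mathcal Q_n^{w}\mathcal P_mf\|_I^{1/n}\le1/\rho$ for every $\rho>1$ and every $f$ in the corresponding class $\mathcal F$.*

(iii) *Suppose that $\log m=o(n)$ and $n\log n=o(m)$. Let $w=\exp(-n\xi^{2\nu})$ be the Freud weight with $\xi=(x-\pi)/\ell$ and $\nu=\lceil m/n\rceil$. For every $f\in L^2(\mathbb T)$ that is analytic on the closed interval $I$, there is $c_f>0$ such that $\|f-\mathcal Q_n^w\mathcal P_mf\|_I=\mathcal O(e^{-c_fn})$. The condition number is at most $C\exp\big(C\sqrt{n^3\log n/m}\big)$.*

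In particular, Freud reprojection with $n\asymp(m/\log m)^{1/3}$ is stable. Its exponent is within a factor $(\log m)^{1/3}$ of the barrier for fixed $\epsilon$.

### 1.4 Relation to previous work

The closest result is the barrier of [3], which concerns $\epsilon=0$ and gives $\log\kappa\gtrsim L^2/m$. It is modelled on the theorem of Platte, Trefethen and Kuijlaars [14] for equispaced samples. As in those papers, we deduce ill-conditioning from one extremal polynomial. The bound $L^{3/2}/m^{1/2}$ of Corollary 1.3 is larger by the factor $\sqrt{m/L}$, and it comes with a matching upper bound.

Edge errors were studied in [2, §5]. There the error is measured in $L^1$ over the whole period, and the bounds level off at a power of $\epsilon$. We discard $B$ and ask for errors that may be far smaller than $\epsilon$. Filters and mollifiers give high accuracy at a distance from the jumps [17], whereas our estimates hold up to the endpoints of $I$. The conditioning of polynomial extrapolation from noisy samples is studied in [7].

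Lemma 4.2 is a version of the splitting of the reprojection error into regularization and truncation errors, due to Gottlieb, Shu and their coauthors [10, 11]. The Freud method of [8] was supported by numerical experiments, and we know of no earlier convergence proof. We claim nothing about the particular parameters used there.

The differential operator in §4.1 is Slepian's [15]. Elliptic integrals like (1.1) occur in Widom's asymptotics for prolate eigenvalues [18]. Lemma 2.2 is a two-constants estimate of classical type.

## 2 Preliminaries

The letters $c,C$ and the constants implied by $\asymp$ depend only on $\rho$ and $\ell_0$. Note that $l\le\pi/\ell_0$ and $\epsilon\le\pi-\ell_0$. A subscript $\delta$ indicates further dependence on $\delta\in(0,1/2]$. The constant $K$ is always chosen last, and as large as needed. It suffices to prove Theorem 1.2 for small $\delta$, with $C\delta$ in place of $\delta$.

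We write $I(d)$ for the set of points at distance at least $\epsilon+d$ from every $x_i$. Thus $I(0)=I$.

### 2.1 The width of the layer

The product formula for a difference of cosines gives
$$\cos s-\cos t\asymp t(t-s)\qquad (0\le s<t\le\pi,\ s\le\pi-\ell_0/2). \tag{2.1}$$
Consequently
$$\omega(t)\asymp\sqrt{\frac{a(a-t)}{t(t-\epsilon)}}. \tag{2.2}$$

**Lemma 2.1.** *We have $\Phi(r)\asymp r\log(e+r/\epsilon)$, and $\Phi((1+\delta)r)\ge(1+c\delta)\Phi(r)$ whenever both sides are defined. For fixed $\epsilon$, $\Phi(r)\sim\pi r/2$ as $r\to0$.*

*Proof.* If $r\le4\epsilon$, then $t\asymp a$ in (2.2), and $\Phi(r)\asymp r$. If $r>4\epsilon$, then $\omega\le Cr/\sqrt{t(t-\epsilon)}$, with a matching lower bound for $t\le\epsilon+r/2$. Hence $\Phi(r)\asymp r\log(r/\epsilon)$ in this case.

By (2.1), replacing $a$ by $a+\delta r$ multiplies $\cos t-\cos a$ by at least $1+c\delta$ on $(\epsilon,a)$. This proves the second claim. The third follows from $\int_0^r\sqrt{(r-s)/s}\,ds=\pi r/2$. $\square$

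Suppose that $m,L,r$ satisfy (1.3), not necessarily with $m\Phi(r)=L$. Define $\Gamma$ by (1.2) and put $J=mr$. Then $L\le m/K$, and
$$J\ge K,\qquad \Gamma\le \frac{C}{\sqrt K}\min\{J,L\},\qquad \log(m+\epsilon^{-1})\le \frac CK\max\{L,m\Phi(r)\}. \tag{2.3}$$
For the last inequality, use $m+\epsilon^{-1}\le m(e+r/\epsilon)$ and $\log(e+r/\epsilon)\le Cm\Phi(r)/J$.

### 2.2 Trigonometric polynomials that are small on an arc

**Lemma 2.2.** *Let $T\in\mathrm S_m$ satisfy $|T|\le1$ on $\mathbb T$ and $|T|\le e^{-m\Phi(r)}$ on $[-\epsilon,\epsilon]$. Then*
$$|T(x)|\le\exp(-c\,\delta^{3/2}mr),\qquad |x|\le\epsilon+(1-\delta)r .$$

*Proof.* In the upper half-plane $\cos z\notin[-1,1]$. Hence the principal root
$$\psi(z)=\sqrt{\frac{\cos z-\cos a}{\cos z-\cos\epsilon}}$$
is analytic and $2\pi$-periodic there, and $\psi=1+\mathcal O(e^{-\operatorname{Im}z})$ at infinity. The function $G(z)=\operatorname{Im}\int_a^z\psi$ is therefore harmonic and periodic, and $G=\operatorname{Im}z+\mathcal O(1)$. It is continuous up to the real axis.

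On $(-\epsilon,\epsilon)$ and $(a,2\pi-a)$ the boundary values of $\psi$ are real. On $(\epsilon,a)$ they equal $i\omega(t)$, and on $(-a,-\epsilon)$ they equal $-i\omega(|t|)$. Thus $G=0$ on $[a,2\pi-a]$, $G=-\Phi(r)$ on $[-\epsilon,\epsilon]$, and
$$G(x)=-\int_{|x|}^a\omega(t)\,dt,\qquad \epsilon\le|x|\le a .$$

On the two gaps $\partial_yG=\operatorname{Re}\psi=0$, so the even extension of $G$ to the lower half-plane is harmonic across them. Hence $\log|T|-mG$ is subharmonic and bounded above on the cylinder $\mathbb C/2\pi\mathbb Z$ with the arcs $[-\epsilon,\epsilon]$ and $[a,2\pi-a]$ removed. It is nonpositive on these arcs, and the two ends of the cylinder are removable singularities. The maximum principle gives $|T|\le e^{mG}$. Finally, $\omega(t)\ge c\sqrt{(a-t)/r}$ by (2.2), and the result follows on integrating. $\square$

### 2.3 Piecewise polynomials

Let $P_j$ be the Legendre polynomials, and let $\varphi(z)=z+\sqrt{z^2-1}$ with $|\varphi|\ge1$. Laplace's formula [16, §4.8] states that
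$$P_j(z)=\frac1\pi\int_0^\pi\big(z+\sqrt{z^2-1}\cos\vartheta\big)^j\,d\vartheta .$$
It gives $|P_j|\le|\varphi|^j$. By the Cauchy–Schwarz inequality, every polynomial $q$ of degree at most $n$ therefore satisfies
$$|q(z)|\le(n+1)|\varphi(z)|^n\|q\|_{[-1,1]}. \tag{2.4}$$
We also use Bernstein's theorem that a function bounded and analytic in an ellipse of parameter $\rho$ is approximated on the focal interval at the rate $\rho^{-n}$. Thus
$$\inf_{q\in\mathrm T_n}\|f-q\|_I\le C\rho^{-n},\qquad f\in\mathcal F. \tag{2.5}$$

The cost of extrapolation is measured by
$$D_n(d)=\max\big\{\|q\|/\|q\|_{I(d)}:\ q\in\mathrm T_n,\ q\neq0\big\}.$$

**Lemma 2.3.** *For $n\ge1$ and $0<d\le c_\delta$,*
$$c_\delta\, e^{(1-C\delta)n\sqrt{2d/\ell}}\le D_n(d)\le C_\delta\, e^{(1+C\delta)n\sqrt{2d/\ell}} .$$

*Proof.* The intervals decouple, so it suffices to treat one of half-length $\ell$. Rescale so that it becomes $[-1-\eta,1+\eta]$ and its part in $I(d)$ becomes $[-1,1]$. Here $\eta=d/(\ell-d)$. Since $\varphi(1+\eta)\le e^{\sqrt{2\eta}}$, (2.4) gives
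$$D_n(d)^2\le1+2\eta(n+1)^2e^{2n\sqrt{2\eta}},$$
and the upper bound follows.

For the lower bound we may assume that $\eta n^2\ge1$, because $D_n(d)\ge1$. Put $y=1+(1-\delta)\eta$ and $q=\sum_{j\le n}(j+\frac12)P_j(y)P_j$. Then $\|q\|_{[-1,1]}^2=q(y)$, and $q$ increases on $[1,\infty)$. Hence $D_n(d)^2\ge\delta\eta\,q(y)$. Restricting Laplace's integral to $\vartheta\le\delta$ gives $P_j(y)\ge(\delta/\pi)e^{(1-C\delta)j\sqrt{2\eta}}$. Summing over $(1-\delta)n\le j\le n$ completes the proof. $\square$

The next lemma converts piecewise polynomials into trigonometric ones.

**Lemma 2.4.** *Let $0<d\le\ell_0/2$, and let $k$ be an integer with $kd\ge9$. There is a function $0\le\chi\le1$, equal to one on $I(d)$ and zero outside $I$, such that*
$$\|\chi q-\mathcal P_k(\chi q)\|\le Ce^{Cn\sqrt d-kd/9}\|q\|,\qquad q\in\mathrm T_n. \tag{2.6}$$
*If $d\le\epsilon$, then (2.6) also holds for a function $0\le\chi\le1$ equal to one on $I$ and zero outside $I(-d)$. In that case $\chi q$ is formed by continuing the pieces of $q$ to $I(-d)$, and $\|\chi q\|\le Ce^{Cn\sqrt d}\|q\|$.*

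*Proof.* First let $q$ be a polynomial of degree at most $n$ on $[-1,1]$. The function $F=q\varphi^{-2n-2}$ belongs to the Hardy spaces $H^2$ of the upper and lower half-planes. By (2.4),
$$\int_{|x|>1}|F|^2\,dx\le2(n+1)^2\|q\|_{[-1,1]}^2\int_0^\infty e^{-(2n+4)s}\sinh s\,ds\le\|q\|^2_{[-1,1]} .$$
So the $L^2$ norm of $F$ on any horizontal line is at most $\sqrt2\|q\|_{[-1,1]}$. Since $|\varphi(x+\zeta)|\le e^{C\sqrt{|\zeta|}}$ for $x\in[-1,1]$, we obtain
$$\|q(\cdot+\zeta)\|_{[-1,1]}\le Ce^{Cn\sqrt{|\zeta|}}\|q\|_{[-1,1]},\qquad \zeta\in\mathbb C,\ |\zeta|\le1 .$$
Rescale, and apply Cauchy's formula on circles of radius $d$. For $q\in\mathrm T_n$, the $j$th derivative of each piece then has $L^2$ norm at most $Cj!\,d^{-j}e^{Cn\sqrt d}\|q\|$ on the $d$-neighbourhood of its interval.

Now use the standard cut-offs of [12, §1.4]. Put $s=\lfloor kd/9\rfloor$, and convolve the indicator of $I(d/2)$, respectively $I(-d/2)$, with $s$ uniform probability densities on $[-d/2s,d/2s]$. The result $\chi$ has the required support and satisfies $|\chi^{(j)}|\le(2s/d)^j$ for $j\le s$. Leibniz's rule gives
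$$\|(\chi q)^{(s)}\|\le C(3s/d)^se^{Cn\sqrt d}\|q\| .$$
The left side of (2.6) is at most $k^{-s}$ times this quantity, and $3s/(kd)\le1/3$. $\square$

## 3 The stability barrier

We hide a polynomial that is large in the layer by choosing $f$ suitably on $B$.

**Proposition 3.1.** *Suppose that (1.3) holds and that $m\Phi(r)\le L$. Then there is $f\in\mathcal F$ with*
$$\|\mathcal P_mf\|\le e^{-L},\qquad \|f\|_I\ge c_\delta\, e^{(1-C\delta)\Gamma}e^{-L}.$$
*The pieces $f|_{I_i}$ are polynomials of degree at most $CL$, bounded by $e^{-\delta L/2}$ on $E_i$. The total variation of $f$ on $B$ is at most $C$.*

*Proof.* Put $r_1=r/(1+\delta)$ and $r_2=(1-\delta)r_1$. By Lemma 2.1, $m\Phi(r_1)\le(1-c\delta)L$. For $T\in\mathrm S_m$ define
$$N(T)=\max_i\max_{x\in B_i}\Big|\int_{x_i-\epsilon}^xT(t)\,dt\Big| .$$
We claim that
$$\|T\|_{I\setminus I(r_2)}\le C\sqrt J\,e^{-c_\delta J}\big(\|T\|+e^LN(T)\big). \tag{3.1}$$

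To prove this, normalize so that $\|T\|+e^LN(T)=1$. Then $|T|\le\sqrt m$ on $\mathbb T$, and so $|T^{(j)}|\le m^{j+1/2}$. The Taylor polynomial of $T$ at $x_i$ of degree $30m$ therefore differs from $T$ by at most $e^{-m}\le e^{-L}$ on $B_i$. Its primitive vanishing at $x_i-\epsilon$ is bounded by $Ce^{-L}$ on $B_i$. Markov's inequality [6] and (2.3) give
$$\max_{B}|T|\le Cm^2\epsilon^{-1}e^{-L}\le e^{-m\Phi(r_1)} .$$
Apply Lemma 2.2 to $T/\sqrt m$ at each $x_i$, with $r_1$ in place of $r$. It shows that $|T|\le\sqrt m\,e^{-c_\delta J}$ on $I\setminus I(r_2)$. This set has measure at most $Cr$, which proves (3.1).

Next let $n=\lfloor(1-\delta)L/\log\rho\rfloor$ and $D=D_n(r_2)$. By Lemma 2.3,
$$c_\delta e^{(1-C\delta)\Gamma}\le D\le C_\delta e^{C\Gamma}.$$
Choose $p\in\mathrm T_n$ with $\|p\|_{I(r_2)}=\frac12e^{-L}$ and $\|p\|=\frac12De^{-L}$. By (2.3), the factor $C\sqrt Je^{-c_\delta J}$ in (3.1) is at most $1/D$. Hence, for all $T\in\mathrm S_m$,
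$$\Big|\int_IpT\Big|\le\|p\|_{I(r_2)}\|T\|+\|p\|\,\|T\|_{I\setminus I(r_2)}\le e^{-L}\|T\|+N(T).$$

Embed $\mathrm S_m$ in $L^2(\mathbb T)\oplus C(B)$ by sending $T$ to the pair consisting of $T$ and its primitives on the $B_i$. The Hahn–Banach theorem provides $g\in L^2(\mathbb T)$ with $\|g\|\le e^{-L}$, and a measure $\sigma$ on $B$ of total variation at most one, such that
$$\int_IpT=\int_{\mathbb T}gT+\sum_i\int_{B_i}\Big(\int_{x_i-\epsilon}^xT\Big)\,d\sigma(x),\qquad T\in\mathrm S_m .$$
Define $f=p$ on $I$ and $f(t)=-\sigma([t,x_i+\epsilon])$ inside $B_i$. Fubini's theorem gives $\mathcal P_mf=\mathcal P_mg$. Clearly $|f|\le1$ on $B$, and its variation there is bounded. Finally, by (2.4) and (2.3), the $i$th piece of $p$ is bounded on $E_i$ by
$$C(n+1)\rho^nDe^{-L}\le e^{-\delta L/2}.$$
Thus $f\in\mathcal F$. $\square$

## 4 Optimal reconstructions

### 4.1 A prolate weight

To match Proposition 3.1 we need a nonnegative trigonometric polynomial for which the layer in Lemma 2.2 is essentially sharp. Let $M\in\mathbb N$ and $\mu=M(M+1)$, and consider Slepian's operator
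$$\mathcal LU=-(bU')'+\mu\cos t\;U,\qquad b(t)=\cos\epsilon-\cos t .$$
The coefficient of $e^{i(j\pm1)t}$ in $\mathcal Le^{ijt}$ is $\frac12\big(\mu-j(j\pm1)\big)$. Hence $\mathcal L$ preserves $\mathrm S_M$, where it is represented by a symmetric tridiagonal matrix. Let $U_j$ be a real orthonormal basis of $\mathrm S_M$ with $\mathcal LU_j=\mu\alpha_jU_j$. These are the discrete prolate spheroidal wave functions. With $a=\epsilon+r$, define
$$w_{M,r}=\frac{2\pi}{2M+1}\sum_{\alpha_j\le\cos a}U_j^2\ \in\ \mathrm S_{2M}. \tag{4.1}$$
The sum over all $j$ equals $(2M+1)/2\pi$, so $0\le w_{M,r}\le1$. The weight is even, because $\mathcal L$ commutes with reflection.

**Lemma 4.1.** *Let $r\le\ell_0/2$ and $Mr\ge C_\delta$. Then*

(i) $w_{M,r}(x)\le C\epsilon^{-1}M^6e^{-2M\Phi(r)}$ *for* $|x|\le\epsilon$;

(ii) $w_{M,r}(x)\ge c_\delta$ *for* $\epsilon+(1+\delta)r\le|x|\le\pi$.

*Proof.* (i) Let $U=U_j$ with $\alpha_j\le\cos a$. Then $(bU')'=VU$, where $V=\mu(\cos t-\alpha_j)$.

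We first use Sonin's argument [16, §7.31]. On $[-\epsilon,\epsilon]$ the function $S=U^2+|b|U'^2/V$ satisfies $S'=-(|b|V)'U'^2/V^2$. Since $|b|V$ decreases with $|t|$, the function $S$ increases with $|t|$. Thus $|U|\le\max|U(\pm\epsilon)|$ on $[-\epsilon,\epsilon]$. By symmetry it suffices to bound $U(\epsilon)$.

For this we use an identity of Agmon type [4]. Let $h(t)=M\int_t^a\omega$ on $[\epsilon,a]$, let $h=0$ on $[a,\pi]$, and extend $h$ symmetrically about $\pi$. Multiply the differential equation by $e^{2h}U$ and integrate over $[\epsilon,2\pi-\epsilon]$. Since $b$ vanishes at both ends,
$$\int_\epsilon^{2\pi-\epsilon}\Big(b\,\big((e^hU)'\big)^2+(V-bh'^2)e^{2h}U^2\Big)dt=0 .$$
On the two layers $bh'^2=M^2(\cos t-\cos a)$, so $V-bh'^2\ge M(\cos t-\cos a)$ there. Elsewhere $h=0$ and $V\ge-2\mu$. It follows that
$$\int_\epsilon^a(\cos t-\cos a)e^{2h}U^2\,dt\le2(M+1). \tag{4.2}$$

On $[\epsilon,a]$ we have $(bUU')'=bU'^2+VU^2\ge0$ and $b(\epsilon)=0$. Hence $U^2$ is nondecreasing there. For $0\le t-\epsilon\le\epsilon r/(8M^2)$, (2.1) and (2.2) give $\cos t-\cos a\ge cr^2$ and $h(t)\ge M\Phi(r)-C$. Restricting (4.2) to this interval yields
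$$U(\epsilon)^2\le C\epsilon^{-1}r^{-3}M^3e^{-2M\Phi(r)} .$$
Since $r\ge1/M$, this proves (i).

(ii) Let $\epsilon+(1+\delta)r\le x\le\pi$. We test against a Jackson kernel centred at $x$. Let $\eta>0$ be small, put $k=\lceil\eta M\rceil$, and assume that $kr\ge1$. Define $F\in\mathrm S_M$ by
$$F(t)=\Big(\frac{\sin(ks/2)}{k\sin(s/2)}\Big)^4,\qquad s=t-x\in[-\pi,\pi].$$
Then $F(x)=1$, and $|F^{(j)}|\le Ck^j(1+k|s|)^{-4}$ for $j\le2$. Also $|\cos t-\cos x|\le x|s|+s^2$ and $|\sin t|\le x+|s|$. Since $x\ge r\ge1/k$, these bounds give
$$\|(\mu^{-1}\mathcal L-\cos x)F\|\le Ck^{-1/2}\big(\eta^2b(x)+x/k\big).$$

Write $F=F_0+F_1$, where $F_1$ is the component in the span of the $U_j$ with $\alpha_j>\cos a$. For these $j$, (2.1) shows that
$$\alpha_j-\cos x\ge\cos a-\cos x\ge c\delta\max\{b(x),xr\}.$$
Therefore
$$|F_1(x)|\le\sqrt M\,\|F_1\|\le\frac{C}{\delta\sqrt\eta}\Big(\eta^2+\frac1{\eta Mr}\Big).$$
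Choose $\eta$ small in terms of $\delta$, and then take $Mr$ large, so that this is at most $\frac12$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le F_0(x)^2\le\|F\|^2\sum_{\alpha_j\le\cos a}U_j(x)^2\le C\eta^{-1}w_{M,r}(x).\qquad\square$$

### 4.2 Two linear methods

We first record a general estimate for reprojection.

**Lemma 4.2.** *Let $0\le w\le1$. Suppose that $\|q\|\le D\|q\|_w$ and $\|wq-\mathcal P_m(wq)\|\le\tau\|q\|$ for all $q\in\mathrm T_n$. Then $\mathcal Q_n^w$ has condition number at most $D$, and every $f\in L^2(\mathbb T)$ satisfies*
$$\|f-\mathcal Q^w_n\mathcal P_mf\|_I\le(1+D)\inf_{q\in\mathrm T_n}\|f-q\|_I+D^2\tau\|f\| .$$

*Proof.* We have $\|\mathcal Q_n^wg\|\le D\|g\|_w\le D\|g\|_I$. This bounds the condition number, and shows that $\|f-\mathcal Q_n^wf\|_I$ is at most the first term on the right. For $q=\mathcal Q_n^w(f-\mathcal P_mf)$,
$$D^{-2}\|q\|^2\le\|q\|_w^2=\langle f-\mathcal P_mf,wq\rangle=\langle f,wq-\mathcal P_m(wq)\rangle\le\tau\|f\|\|q\| .$$
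This gives the second term. $\square$

**Proposition 4.3.** *Suppose that (1.3) holds and that $m\Phi(r)\ge L$. Then there is a linear method with error at most $e^{-L}$ and condition number at most $C_\delta e^{(1+C\delta)\Gamma}$. If $\epsilon\ge KL/m$, it can be taken to be spectral reprojection.*

*Proof.* *Step 1: the weight.* Put $r_1=(1+\delta)r$ and $r_2=(1+\delta)r_1$. By Lemma 2.1, $\Phi(r_1)\ge(1+2\gamma)\Phi(r)$ for some $\gamma\asymp\delta$ with $\gamma\le1/4$. Let
$$k=\lfloor\gamma m/(8l)\rfloor,\qquad M=\lfloor m/2\rfloor-lk,\qquad r_*=\ell_0/4,$$
and define
$$w(x)=\frac1l\sum_{i=1}^l w_{M,r_1}(x-x_i)\prod_{j\ne i}w_{k,r_*}(x-x_j).$$
Then $0\le w\le1$ and $w\in\mathrm S_{m-k}$. When $l=1$, this is just the weight (4.1).

Since $2M\ge(1-\gamma/3)m$, we have $2M\Phi(r_1)\ge(1+\frac32\gamma)m\Phi(r)$. The same lower bound holds for $2k\Phi(r_*)$, because $\Phi(r_*)\ge cK\Phi(r)$ by Lemma 2.1. Lemma 4.1(i) and (2.3) now give the first estimate below, and Lemma 2.2 then gives the second:
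$$w\le e^{-(1+\gamma)m\Phi(r)}\le e^{-(1+\gamma)L}\ \text{ on }B,\qquad w\le e^{-cJ}\ \text{ on }I\setminus I(r/2). \tag{4.3}$$
Each point lies within $2r_*$ of at most one $B_i$. Hence $w\ge c_\delta$ on $I(r_2)$, by Lemma 4.1(ii).

Take $n=\lceil(1+\gamma)L/\log\rho\rceil$. By Lemma 2.3,
$$\|q\|\le D\|q\|_w\quad(q\in\mathrm T_n),\qquad D=C_\delta e^{(1+C\delta)\Gamma}\ge1. \tag{4.4}$$

*Step 2: a method for every $\epsilon$.* Let $\chi$ be the first cut-off of Lemma 2.4, with $d=r/2$. For $q\in\mathrm T_n$ put
$$T_q=w\,\mathcal P_k(\chi q)\in\mathrm S_m .$$
By (2.6), (4.3), (4.4) and (2.3),
$$\|T_q-wq\|\le Ce^{C\Gamma-c_\delta J}\|q\|\le\frac1{2D}\|q\|_w .$$
Together with (4.3) and (4.4), this gives
$$|\langle q,T_q\rangle|\ge\tfrac12\|q\|_w^2,\qquad\|T_q\|\le\tfrac32\|q\|_w,\qquad\|T_q\|_B\le De^{-(1+\gamma)L}\|q\|_w . \tag{4.5}$$

For $g\in\mathrm S_m$, define $\phi(g)=p\in\mathrm T_n$ by the equations
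$$\langle p,T_q\rangle=\langle g,T_q\rangle,\qquad q\in\mathrm T_n .$$
By (4.5) the solution exists, is unique and satisfies $\|p\|_w\le3\|g\|$. So the condition number is at most $3D$.

Now let $f\in\mathcal F$ and $p=\phi(\mathcal P_mf)$. Choose $p_0\in\mathrm T_n$ with $\|f-p_0\|_I\le C\rho^{-n}$, and put $q=p-p_0$. Since $T_q\in\mathrm S_m$, we have $\langle q,T_q\rangle=\langle f-p_0,T_q\rangle$. Splitting the right side over $I$ and $B$ and using (4.5), we obtain
$$\|q\|_w\le C\rho^{-n}+CDe^{-(1+\gamma)L}.$$
Hence $\|f-p\|_I\le CD^2e^{-(1+\gamma)L}$, which is at most $e^{-L}$ by (2.3).

*Step 3: reprojection.* Suppose that $\epsilon\ge KL/m$, and put $d=20L/k$. Then $d\le\epsilon$ and $d\le C_\delta/K$. Define $T_q\in\mathrm S_m$ as before, now using the second cut-off of Lemma 2.4. Since $\chi q=q$ on $I$, Lemma 2.4 and (4.3) give
$$\|T_q-wq\|\le\|\chi q-\mathcal P_k(\chi q)\|+\|w\chi q\|_B\le Ce^{Cn\sqrt d}e^{-(1+\gamma)L}\|q\| .$$
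Therefore
$$\|wq-\mathcal P_m(wq)\|\le e^{-(1+\gamma/2)L}\|q\|,\qquad q\in\mathrm T_n. \tag{4.6}$$
By Lemma 4.2, (2.5) and (4.4), the method $\mathcal Q_n^w$ has condition number at most $D$. Its error is at most $CD^2e^{-(1+\gamma/2)L}\le e^{-L}$. $\square$

### 4.3 Proofs of the main theorems

*Proof of Theorem 1.2.* Proposition 4.3 gives the upper bounds, since $\mathcal A(m,L)\le1+\kappa(m,L)$.

Let $f$ be as in Proposition 3.1. The datum $g=0$ is admissible for both $f$ and $-f$, so $\mathcal A(m,L)\ge e^L\|f\|_I$. Next suppose that $\phi$ has error at most $e^{-L}$ and condition number $\kappa$. Then
$$\|f\|_I\le\|\phi(\mathcal P_mf)-\phi(0)\|_I+2e^{-L}\le\kappa\|\mathcal P_mf\|+2e^{-L}. \tag{4.7}$$
Hence $\kappa\ge e^L\|f\|_I-2$. Inequality (4.7) holds for every member of $\mathcal F$, and the constant function $1$ gives $\kappa\ge c$. Combining the two bounds gives $\kappa\ge ce^L\|f\|_I$, as required. $\square$

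*Proof of Theorem 1.4.* Fix a small $\delta$ and the corresponding $K$. Put
$$H=\log(e+\epsilon^{-1}m^{-2/3}),\qquad L_1=(mH)^{1/3},\qquad L_0=\min\{\sqrt m,L_1\}.$$
Then $L_0\ge m^{1/3}$, and $\log(e+\epsilon^{-1}L_1^{-2})\asymp H$.

For the lower bound on $L^*$, take $L=L_0$ and $r=A/L_0^2$, where $A\ge K$ is a constant. Then (1.3) holds for large $m$. By Lemma 2.1, $m\Phi(r)\ge cAmH/L_0^2\ge L_0$ if $A$ is large. Since $\Gamma\asymp\sqrt A$, Proposition 4.3 shows that $\kappa(m,L_0)$ is bounded. Hence $L^*\ge L_0$ if $\kappa_0$ is large enough.

For the upper bound, take $L=AL_1$ and $r=L_1^{-2}$ with a new constant $A$. Then $m\Phi(r)\le CL_1\le L$ if $A$ is large, and $\Gamma\asymp A$. There is $c_A\in(0,1)$ such that (1.3) holds for large $m$ whenever $L_1\le c_A\sqrt m$. In that case Proposition 3.1 and (4.7) give $\kappa(m,AL_1)>\kappa_0$, provided that $A$ is large in terms of $\kappa_0$. Thus $L^*\le AL_1=AL_0$.

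If $L_1>c_A\sqrt m$, it suffices to show that $L^*\le C\kappa_0\sqrt m$. Let $L$ be large and put $j=\lfloor L/(8\log\rho)\rfloor$. Let $f$ vanish outside $I_1$. On $I_1$, rescaled to $[-1,1]$, let it be a multiple of the polynomial $\cos\vartheta\mapsto(\sin j\vartheta/\sin\vartheta)^4$. This polynomial has $L^1$ norm at most $Cj^2$ and $L^2$ norm at least $cj^3$. Hence
$$\|\mathcal P_mf\|\le C\sqrt m\,\|f\|_{L^1}\le C\sqrt m\,L^{-1}\|f\| .$$
Normalize so that $\|f\|=e^{-3L/4}$. By (2.4) the polynomial is bounded by $e^{-L/8}$ on $E_1$, so $f\in\mathcal F$. Now (4.7) gives $\kappa(m,L)\ge cL/\sqrt m$, which proves the claim. $\square$

*Proof of Theorem 1.5.* The methods of Proposition 4.3 are linear and $\mathcal F'\subset\mathcal F$. So only the lower bounds for $\kappa$ need proof. Let $\phi$ be linear, put $\mathcal Ef=f|_I-\phi(\mathcal P_mf)$, and suppose that $\|\mathcal Ef\|_I\le e^{-L}$ on $\mathcal F'$.

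For $\theta\in B_i$, let $s_\theta$ be the periodic function equal to $x$ on $(\theta,\theta+2\pi)$. It belongs to $C\mathcal F'$, and
$$s_\theta-s_{x_i-\epsilon}=2\pi\mathbf 1_{[x_i-\epsilon,\theta]} .$$
A function $u$ supported in $B$, with supremum and total variation at most $C$, is an integral of such indicators against a measure of mass at most $C$. Hence $\|\mathcal Eu\|_I\le Ce^{-L}$.

Let $f$ be the function of Proposition 3.1, or the one at the end of the previous proof. Continue its polynomial pieces up to the points $x_i$. This gives $f_0\in\mathcal F'$. The pieces have degree at most $CL$ and are bounded by $e^{-c_\delta L}$, so $u=f-f_0$ is of the kind just considered. Therefore $\|\mathcal Ef\|_I\le Ce^{-L}$. Thus (4.7) holds for these functions with $C$ in place of $2$, and it also holds for $1\in\mathcal F'$. The lower bounds follow as before. $\square$

## 5 Robustness of spectral reprojection

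We now prove Theorem 1.6. Here $l=1$, $\epsilon$ is fixed, and $m$ is large.

*Proof of* (i). The class $\mathcal F$ is the unit ball of a Banach space. By hypothesis, this space is the union of the closed sets
$$\{f:\ \|f-\phi_m(\mathcal P_mf)\|_I\le je^{-m/j}\text{ for all }m\},\qquad j\in\mathbb N .$$
By Baire's theorem one of them has an interior point. By linearity, the error of $\phi_m$ is then at most $e^{-\beta m}$ for some $\beta>0$ and all large $m$. We may decrease $\beta$ so that (1.3) holds with $L=\beta m$, for which $r\asymp\beta$. By Theorem 1.2, $\|\phi_m\|\ge e^{3ym}$ for some $y>0$ and all large $m$.

Hence, for large $m$, there is $|k|\le m$ with $\|\phi_m(e^{ikx})\|_I\ge e^{2ym}$. On the strip $|\operatorname{Im}z|<y$ we have $|e^{ikz}|\le e^{ym}$. So the operators $\phi_m\mathcal P_m$ are not uniformly bounded on the space of bounded periodic analytic functions in this strip. The uniform boundedness principle gives the result. $\square$

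*Proof of* (ii). Put $L=\sqrt{nm}$, so that $n=o(L)$ and $L=o(m)$. Let $r$ solve $m\Phi(r)=L$, and take the weight of Proposition 4.3 constructed for $\rho=2$ and a fixed small $\delta$. The polynomial degree used there exceeds $n$, so (4.6) holds on $\mathrm T_n$. Since $w\ge c_\delta$ on $I(r_2)$ and $r_2\to0$, Lemma 2.3 gives $\|q\|\le e^{o(n)}\|q\|_w$ on $\mathrm T_n$. For any $\rho>1$, Lemma 4.2 and (2.5) now bound the error by
$$e^{o(n)}(\rho^{-n}+e^{-L})=\rho^{-n+o(n)}.\qquad\square$$

*Proof of* (iii). We verify the two hypotheses of Lemma 4.2. First, $w\ge1/e$ for $|\xi|\le1-(\log n)/(2\nu)$. By Lemma 2.3 we may take
$$D=C\exp\big(C\sqrt{n^3\log n/m}\big)=e^{o(n)} .$$

Second, consider the rectangle $|\operatorname{Re}\xi|\le1$, $|\operatorname{Im}\xi|\le1/(8\nu)$. Where $|\xi|\ge\frac12$ we have $|\arg\xi^{2\nu}|\le\pi/4$. Where $|\xi|\le\frac12$ we have $n|\xi|^{2\nu}\le n4^{-\nu}\le1$. Hence $|w|\le e$ on the rectangle, and $|w|\le e^{-n/2}$ on its vertical sides. By (2.4), every $q\in\mathrm T_n$ satisfies
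$$|q|\le Cne^{Cn/\sqrt\nu}\|q\|=e^{o(n)}\|q\|$$
on the rectangle. Deforming the contour to the boundary of its upper or lower half gives
$$\Big|\int_Iwq\,e^{-ikx}dx\Big|\le e^{o(n)}\Big(\frac{e^{-n/2}}{|k|}+e^{-\ell|k|/(8\nu)}\Big)\|q\|,\qquad k\ne0 .$$
Sum the squares over $|k|>m$, and use $\nu\le2m/n$ and $\log m=o(n)$. This shows that we may take $\tau=e^{-cn}$.

If $f$ is analytic on $I$, it is bounded in a Bernstein ellipse of some parameter $\rho>1$. Lemma 4.2 then bounds the error by $e^{o(n)}(\rho^{-n}+e^{-cn})$, and the condition number by $D$. $\square$

## 6 Conclusions and challenges

The root-exponential rate of generalized sampling depends on nearly exact knowledge of the edges. With algebraically accurate edges, every stable method on $\mathcal F$, and every stable linear method on $\mathcal F'$, is limited to a cube-root exponential rate, up to a logarithm. In the range (1.3), and when $\epsilon$ is large compared with $L/m$, spectral reprojection with a prolate weight is optimal among all methods, including the constant in the exponent.

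Several questions remain. Theorem 1.2 gives the exact constant only when $L=o(m)$, so the best geometric rate for the subinterval problem is not determined here. It also excludes the range $r\lesssim\max\{1/m,L^2/m^2\}$, in which the problem approaches that of [3]. Theorem 1.5 does not restrict nonlinear methods that refine the edges using the knowledge that each arc contains a single jump. Finally, we have not studied the numerical performance of the weight (4.1) at moderate $m$, or the analogous problem in several dimensions.
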